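# Uniform variation estimates for an iterative algorithm for fixed point and convex minimization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai and Shehu proved that an anchored gradient-projection algorithm in a Hilbert space converges strongly to a fixed point of a strict pseudocontraction that also minimizes a smooth convex function, whenever such a point exists. No rate of convergence holds uniformly in the data. We show that the variation of the iterates can nevertheless be bounded uniformly. Under weaker parameter conditions than theirs, we prove strong convergence and bound the square variation along all sufficiently sparse sequences of indices. Suppose next that their conditions hold, that the anchor weights $t_n$ are nonincreasing, and that the increments of the other parameters are $O(t_n-t_{n+1})$. We then characterize when the full $p$-variation is uniformly bounded, for $p\ge3$, and for every $p\ge1$ if $\{t_n\}$ is convex. With constant step sizes and $t_n=1/(n+1)$, the iterates make only $O(\varepsilon^{-2})$ fluctuations of relative size $\varepsilon$, and this order is optimal. The characterization also holds for Halpern's iteration of nonexpansive mappings. Examples show that the extra regularity cannot be omitted and that, without convexity, the exponent $3$ cannot be lowered.

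**MSC:** 47H09; 47J25; 47H25; 90C25

**Keywords:** convex minimization; strict pseudocontraction; Halpern iteration; $p$-variation; fluctuations

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. Given $k\in[0,1)$, a mapping $T:C\to C$ is *$k$-strictly pseudocontractive* [1] when
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\quad x,y\in C.$$
Equivalently, $S:=kI+(1-k)T$ is nonexpansive. The two mappings have the same fixed point set $F(T)$.

Let $f$ be convex and differentiable, with $L$-Lipschitz gradient, on an open convex set containing $C$, and put $\Gamma=\arg\min_Cf$. The Baillon–Haddad theorem [2, 3] gives
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge L^{-1}\|\nabla f(x)-\nabla f(y)\|^2.\tag{1.1}$$
Hence $G_\lambda:=P_C(I-\lambda\nabla f)$ is nonexpansive for $0<\lambda<2/L$. Its fixed point set is $\Gamma$, but its iterates may converge only weakly [4].

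Assume from now on that $\Omega:=F(T)\cap\Gamma\neq\emptyset$. For $u,u_1\in C$, Cai and Shehu [5] studied the algorithm
$$\begin{cases}x_n=P_C(u_n-\lambda_n\nabla f(u_n)),\\ u_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n-t_n(x_n-u),\end{cases}\tag{1.2}$$
where $0<t_n<1$, $0<\alpha_n<(1-k)(1-t_n)$ and $0<\lambda_n<2/L$. They proved that both sequences converge strongly to $x^*:=P_\Omega u$ if

- (i) $t_n\to0$;
- (ii) $\sum t_n=\infty$;
- (iii) $0<\liminf\alpha_n\le\limsup\alpha_n<1-k$;
- (iv) $0<\liminf\lambda_n\le\limsup\lambda_n<2/L$.

The anchor $u$ comes from the iteration of Halpern [6] and Wittmann [7]. Later papers added inertia and enlarged the class of mappings [8, 9], again with strong convergence as the conclusion.

There is no uniform rate for $\|u_n-x^*\|$, since the iterates move arbitrarily slowly when $f=0$ and $T$ is near $I$. For computability obstructions, see [10]. For Halpern-type methods, rates are known for residuals [11] and under error bounds [12]. Without an error bound, the strongest general information on the iterates known to us is a *rate of metastability*. This bounds the first $n$ for which the iterates vary by at most $\varepsilon$ on $[n,g(n)]$, where $g$ is a given function. Kohlenbach [13] obtained such rates for Wittmann's theorem, and Dumitru and Leuştean [14] recently did so for a generalized Halpern iteration. They do not bound the total number of moves of size $\varepsilon$. Such a bound is strictly stronger information [15].

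**Definition 1.1** For $1\le p<\infty$, the *$p$-variation* of $\{v_n\}\subset H$ is
$$V_p(v_n)=\sup_{n_0<n_1<\dots<n_J}\Big(\sum_{i<J}\|v_{n_{i+1}}-v_{n_i}\|^p\Big)^{1/p}.$$
The sequence has $J$ *fluctuations of size $\varepsilon$* if $\|v_{m_i}-v_{n_i}\|\ge\varepsilon$ for some $m_1<n_1\le m_2<\dots\le m_J<n_J$. In that case $J\le(V_p(v_n)/\varepsilon)^p$.

Jones, Ostrovskii and Rosenblatt [16] bounded the $2$-variation of the ergodic averages of a *linear* contraction on a Hilbert space; see also Avigad and Rute [17]. These averages are the Halpern iterates with $t_n=1/(n+1)$. We know of no such bound for nonlinear mappings.

We prove bounds of this kind for (1.2). Theorem 2.4 weakens the hypotheses of [5, Theorem 2.4] and adds a variation estimate along sparse indices. Theorem 2.7 treats the full variation for regular parameters, and Examples 2.10 and 2.11 account for the restrictions. Comparison with Browder's curve [18] is a classical device. The separation of near and distant indices follows [16], and the function $\mu$ below is modelled on Tao's frequency envelopes [19].

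We use the following notation.

- $R=\max\{\|u-x^*\|,\|u_1-x^*\|\}$.
- $\Pi(m,n)=\prod_{i=m}^{n-1}(1-t_i)$ and $\Theta_p=\sup_m t_m\sum_{n\ge m}\Pi(m,n)^p$.
- $\beta_n=\alpha_n/((1-k)(1-t_n))$ and $\kappa_n=\min\{\beta_n,1-\beta_n,\lambda_nL/2,1-\lambda_nL/2\}$.
- $\delta_n=t_n-t_{n+1}$. The sequence $\{t_n\}$ is *convex* if $\{\delta_n\}$ is nonincreasing.
- The *data* are $H,C,f,T,u,u_1$. Constants implied by $\lesssim$, $\asymp$ and $O$ are independent of the data unless stated otherwise.

## 2 Main results

Replacing $f$ by $f/L$ and $\lambda_n$ by $\lambda_nL$, we take $L=1$ in the lemmas and proofs. Algorithm (1.2) can be written as
$$u_{n+1}=t_nu+(1-t_n)U_nu_n,\qquad U_n=((1-\beta_n)I+\beta_nS)G_{\lambda_n}.\tag{2.1}$$
All iterates stay in the closed ball of radius $R$ about $x^*$. We begin with three lemmas, the first of which is classical.

**Lemma 2.1** *Let $U:C\to C$ be nonexpansive with $F(U)\neq\emptyset$. Put $z_0=P_{F(U)}u$. For $0<s\le1/2$ let $z_s$ solve $z_s=su+(1-s)Uz_s$, and put $\phi(s)=\|z_s-u\|^2$. Then $\|z_s-z_0\|\le\|u-z_0\|$, and $z_s\to z_0$ as $s\to0$. For $0<s<t\le1/2$,*
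$$\|z_s-z_t\|^2\le\frac{t-s}{t}\,(\phi(s)-\phi(t)),\tag{2.2}$$
*so $\phi$ is nonincreasing. For $y\in C$ and $0<s\le1/2$,*
$$\|y-u\|^2\ge\phi(s)-s^{-2}\|y-Uy\|^2.\tag{2.3}$$

*Proof* The first bound follows from nonexpansiveness, and the convergence is Browder's theorem [18]. Take $u=0$, so that $(I-U)z_s=-\frac s{1-s}z_s$. Monotonicity of $I-U$ at $z_s,z_t$ reads
$$(t+s-2st)\|z_s-z_t\|^2\le(t-s)(\phi(s)-\phi(t)),$$
which gives (2.2). At $y,z_s$ it gives $\langle z_s,y-z_s\rangle\ge-s^{-1}\|y-Uy\|\|y-z_s\|$. Expanding $\|z_s+(y-z_s)\|^2$ yields (2.3). □

Define $r(x)=\|x-G_1x\|+\|x-Sx\|$. This function is $4$-Lipschitz and vanishes exactly on $\Omega$.

**Lemma 2.2** *Let $0<\beta<1$, $0<\lambda<2$, $\kappa=\min\{\beta,1-\beta,\lambda/2,1-\lambda/2\}$ and $U=((1-\beta)I+\beta S)G_\lambda$. Define $U'$ likewise from $\beta',\lambda'$. For $x\in C$:*

- (a) $\|G_\lambda x-G_{\lambda'}x\|\le|1-\lambda'/\lambda|\,\|x-G_\lambda x\|$, *and* $\|x-G_\lambda x\|,\ \|x-Ux\|\le2r(x)$;
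- (b) $\|Ux-U'x\|\le(2|\lambda-\lambda'|/\lambda+4|\beta-\beta'|)\,r(x)$;
- (c) $\|Ux-x^*\|^2\le\|x-x^*\|^2-\frac\kappa{200}r(Ux)^2$;
- (d) $F(U)=\Omega$, *and the curve $z_s$ of $U$ satisfies* $r(z_s)\le(\sqrt{200/\kappa}+8)R\sqrt s$.

*Proof* Put $y=G_\lambda x$. The characterization of projections gives
$$y=P_C\big(x-\lambda'\nabla f(x)+(1-\lambda'/\lambda)(y-x)\big),$$
and the first inequality in (a) follows. Applied with the steps $1$ and $\lambda$, it shows that $\|x-y\|\le2\|x-G_1x\|$. Hence $\|y-Sy\|\le4r(x)$. The rest of (a), and (b), follow from the triangle inequality.

For $w\in C$, the projection inequality is
$$\|y-w\|^2\le\|x-w\|^2-\|x-y\|^2-2\lambda\langle\nabla f(x),y-w\rangle.\tag{2.4}$$
The inner product is at least $f(y)-f(w)-\frac12\|x-y\|^2$. For $\lambda\le1$ we get
$$\|y-w\|^2\le\|x-w\|^2-2\lambda(f(y)-f(w)).$$
The same inequality, with step $1$ and with both $x$ and $w$ replaced by $y$, gives $\|y-G_1y\|^2\le2(f(y)-f(x^*))$.

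For $\lambda>1$ take $w=x^*$. By optimality of $x^*$ and (1.1), the inner product in (2.4) is at least $-\frac14\|x-y\|^2$. By (a), $\|y-G_1y\|\le2\|y-G_\lambda y\|\le2\|x-y\|$. In both cases,
$$\|y-x^*\|^2\le\|x-x^*\|^2-\tfrac\kappa4\|y-G_1y\|^2.$$
Also $\|Ux-x^*\|^2\le\|y-x^*\|^2-\beta(1-\beta)\|y-Sy\|^2$. The total decrease is therefore at least $\kappa r(y)^2/8$. Since $r(Ux)\le5r(y)$, we obtain (c), and hence $F(U)=\Omega$.

Finally, $\|z_s-x^*\|^2\le sR^2+\|Uz_s-x^*\|^2$, so (c) gives $\kappa r(Uz_s)^2\le200sR^2$. Together with $\|z_s-Uz_s\|\le2sR$, this proves (d). □

**Lemma 2.3** *Let $\{t_n\}\subset(0,1)$ be nonincreasing with limit $0$, and let $p>1$. Suppose that*
$$\sup_{\Lambda>0}\ \limsup_{m\to\infty}\ t_m\sum_{m\le n\le m+\Lambda/t_m}\Pi(m,n)^p<\infty,\tag{2.5}$$
*as is the case if $\Theta_p<\infty$. Then $\Theta_p\le\Theta_q<\infty$ for some $q\in(1,p)$, and*
$$t_m\Pi(m,n)^p\le p\,\Theta_p\,t_n,\qquad m\le n.\tag{2.6}$$

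*Proof* Let $\theta$ exceed the quantity in (2.5), and fix $\Lambda>\theta e^{4p\theta}$. For large $m$, let $m'\le\infty$ be the first index after $m$ with $t_m\Pi(m,m')^p\le t_{m'}/2$. For $m\le n<m'$ we have $t_n\le2t_m\Pi(m,n)^p$. Summing, and using $1-t\ge e^{-2t}$ for $t\le1/2$, we find
$$\Pi(m,n)\ge e^{-4\theta}\quad\text{for }m\le n\le\min\{m',m+\Lambda/t_m\}.$$
The choice of $\Lambda$ now forces $m'\le m+\Lambda/t_m$.

Choose $q\in(1,p)$ with $e^{4\theta(p-q)}\le3/2$. Then $\Pi(m,m')^q/t_{m'}\le3/(4t_m)$. Iterating $m\mapsto m'$ gives $\sum_{n\ge m}\Pi(m,n)^q\le4\Lambda/t_m$ for large $m$, so $\Theta_q<\infty$. Lastly,
$$\Theta_p/t_m\ge\Pi(m,n)^p\sum_{i\ge0}(1-t_n)^{pi}\ge\Pi(m,n)^p/(pt_n).\qquad\square$$

Our first theorem requires no regularity of the parameters.

**Theorem 2.4** *Suppose that $\sum t_n=\infty$ and $\sigma_n:=\sup_{i\ge n}t_i/\kappa_i\to0$. Then the sequences generated by (1.2) converge strongly to $x^*$. Moreover, choose integers $2\le N_0<N_1<\cdots$ with*
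$$N_{j+1}\ge N_j^2,\qquad\sigma_{N_{j+1}}\le1/N_j,\qquad\Pi(N_j,N_{j+1})\le1/N_j,$$
*and put $N_{-1}=1$. If $n_0<n_1<\cdots$ has at most $b$ terms in each interval $[N_{j-1},N_j)$, then*
$$\sum_i\big(\|u_{n_{i+1}}-u_{n_i}\|^2+\|x_{n_{i+1}}-x_{n_i}\|^2\big)\le KbR^2,\tag{2.7}$$
*where $K$ is an absolute constant.*

*Proof* The case $R=0$ is trivial, so translate and rescale to get $u=0$ and $R=1$. Let $z_s$ be the curve of the mapping in Lemma 2.2 with $\beta=1/2$ and $\lambda=1$. All constants in this proof are absolute.

Fix $0<s\le1/2$ and $0\le s'\le s$. Put $w=z_{s'}$, $y_i=U_iu_i$ and $E_i=\|u_i-w\|^2$. Then
$$E_{i+1}=(1-t_i)\|y_i-w\|^2+t_i\phi(s')-t_i(1-t_i)\|y_i\|^2.$$
All distances involved are at most $2$. By Lemma 2.2(a), both $\|y_i-w\|^2$ and $\|x_i-w\|^2$ are therefore at most $E_i+8r(w)$. Using (2.3), we obtain
$$E_{i+1}\le(1-t_i)E_i+8r(w)+t_i(\phi(s')-\phi(s)+t_i)+4s^{-2}t_i(1-t_i)r(y_i)^2.\tag{2.8}$$
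Lemma 2.2(c) gives
$$\|u_{i+1}-x^*\|^2\le t_i+(1-t_i)\big(\|u_i-x^*\|^2-\tfrac{\kappa_i}{200}r(y_i)^2\big).$$
Consequently $\sum_{i=l}^{n-1}\Pi(i+1,n)(1-t_i)\kappa_ir(y_i)^2\le200$ for $l\le n$. Iterate (2.8), using $t_i\le\sigma_l\kappa_i$ and Lemma 2.2(d). For $v_n=u_n$ and for $v_n=x_n$, this gives
$$\|v_n-z_{s'}\|^2\le\phi(s')-\phi(s)+O\big(\Pi(l,n)+n\sqrt{s'}+\sigma_l/s^2\big).\tag{2.9}$$
Take $s'=0$ and let $n\to\infty$, $l\to\infty$ and $s\to0$, in this order. We conclude that $v_n\to x^*$.

Now let $N_{j-1}\le n<N_j$ with $j\ge5$. Apply (2.9) with $l=N_{j-2}$, $s=1/N_{j-5}$ and $s'=1/N_{j+2}$. Writing $w_j=z_{1/N_{j+2}}$, we get
$$\|v_n-w_j\|^2\le\eta_j:=\phi(1/N_{j+2})-\phi(1/N_{j-5})+O(2^{-j}).$$
For $j<5$ take $\eta_j=4$. Then $\sum\eta_j\lesssim1$ by telescoping, and $V_2(w_j)\le1$ by (2.2). Hence $\sum_i\|v_{n_{i+1}}-v_{n_i}\|^2\le3+6b\sum_j\eta_j$. □

**Remark 2.5** Conditions (i)–(iv) give $\inf\kappa_n>0$, so Theorem 2.4 contains [5, Theorem 2.4]. Conditions like $t_n/\kappa_n\to0$ have been used before, for instance in [20]; the main addition is (2.7).

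Under (iii) and (iv), with $t_n=1/(n+1)$, one may take $N_{j+1}=N_j^2$ and $N_0$ large. The square variation is then uniformly bounded along all index sequences with $n_{i+1}\ge n_i^\gamma$, for each fixed $\gamma>1$.

The next result is the main step towards removing the restriction on the indices.

**Proposition 2.6** *Let $\{t_n\}\subset(0,1)$ be nonincreasing with limit $t_\infty=0$, and let $\Theta_p<\infty$. Assume either that $p\ge3$, or that $p\ge2$ and $\{t_n\}$ is convex. Let $U_n:C\to C$, $1\le n\le\infty$, be nonexpansive. Suppose that $U=U_\infty$ has a fixed point, let $z_s$ be its curve, and define $R$ using $x^*=z_0$. Assume that a $\Lambda$-Lipschitz function $\rho:C\to[0,\infty)$ satisfies*
$$\|U_mx-U_nx\|\le(t_m-t_n)\rho(x)\quad(m\le n\le\infty),\qquad\rho(z_s)\le\Lambda R\sqrt s.\tag{2.10}$$
*Then the iterates $u_{n+1}=t_nu+(1-t_n)U_nu_n$ satisfy $V_p(u_n)\le KR$, where $K$ depends only on $p$, $\Lambda$ and $\{t_n\}$.*

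*Proof* Normalize $u=0$ and $R=1$. By (2.10), each $U_n$ fixes $x^*$, so $\|u_n-x^*\|\le1$. Take $q$ from Lemma 2.3 and put $B=p4^p\Theta_p\ge4$. Discarding a term changes $V_p$ by at most $2$, so we may assume $t_1\le1/(4B)$.

Let $n^-$ be the largest $l<n$ with $\Pi(l,n)\le1/2$. There is $n_*$ such that $n^-$ and $(n^-)^-$ exist for $n\ge n_*$. By the definition and (2.6),
$$\tfrac14\le\Pi(n^-,n)\le\tfrac12,\qquad t_{n^-}\le Bt_n,\qquad n-n^-\asymp1/t_n.$$
Likewise $t_n\le Bt_{n+1}$ for all $n$.

*Step 1. Distance to the curve.* Choose $\nu\in(0,1]$ with $B^\nu\le2$. For $0<s\le1/2$ define
$$\mu(s)=s^\nu+\sum_{j\ge1}\big(\phi(2^{-j-1})-\phi(2^{-j})\big)\min\{2^js,(2^js)^{-1}\}^\nu.$$
Then
$$s\le\mu(s)\le2,\qquad\mu(s')\le\max\{s/s',s'/s\}^\nu\mu(s),\qquad\int_0^{1/2}\mu(s)\frac{ds}s\lesssim1.$$
Covering $[s',s]$ by dyadic intervals gives
$$\phi(s')-\phi(s)\lesssim\mu(s)+\mu(s')+\int_{s'}^s\mu(\omega)\frac{d\omega}\omega,\qquad s'\le s.\tag{2.11}$$
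The right side is $O(\mu(s))$ if $s'\asymp s$. It is bounded by a multiple of the integral if $s'\le s/2$.

Put $e_n=\|u_n-z_{t_n}\|$. By (2.10),
$$e_{i+1}\le(1-t_i)e_i+\Lambda t_i^{3/2}+\|z_{t_{i+1}}-z_{t_i}\|.$$
By (2.2) and the Cauchy–Schwarz inequality, the last terms, summed over $n^-\le i<n$, total at most $\sqrt{B(\phi(t_n)-\phi(t_{n^-}))}$. Thus
$$e_n\le\tfrac12e_{n^-}+O\big(\sqrt{\mu(t_n)}\big),\qquad n\ge n_*.$$
Since $\mu(t_{n^-})\le2\mu(t_n)$, induction gives $e_n^2\lesssim\mu(t_n)$. The indices $n<n_*$ are covered by $\mu(t_n)\ge t_{n_*}$. Hence
$$\|u_n-z_s\|^2+\rho(u_n)^2\lesssim\mu(t_n)\quad\text{whenever }s\asymp t_n.\tag{2.12}$$

*Step 2. A control function.* Define
$$\psi_n=\Pi(1,n)^q+\sum_{i\le n}\Pi(i,n)^q\delta_i\mu(t_i),\qquad\Psi(m,n)=\sum_{m\le j<n}\psi_j.$$
We have $\delta_i\mu(t_i)/t_i\asymp\int_{t_{i+1}}^{t_i}\mu(s)\,ds/s$. Therefore
$$\sum_n\psi_n\le\Theta_q\Big(\frac1{t_1}+\sum_i\frac{\delta_i\mu(t_i)}{t_i}\Big)\lesssim1.\tag{2.13}$$
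Monotonicity of $\{t_n\}$ gives $\Pi(l+j,m+j)\ge\Pi(l,m)$ for $j\ge0$, and so
$$\Psi(m,m+h)\ge\Pi(l,m)^q\,\Psi(l,l+h),\qquad l\le m.\tag{2.14}$$
As $\Psi$ is additive, it suffices by (2.13) to prove
$$\|u_m-u_n\|^2\le K_1\Psi(m,n)^{2/p},\qquad m<n.\tag{2.15}$$
Note that $\Psi\lesssim\Psi^{2/p}$. For $m<n_*$, (2.15) holds because $\psi_m\gtrsim1$. Assume henceforth that $m\ge n_*$.

*Step 3. Distant indices.* Suppose $t_n\le t_m/(2B)$, so that $t_{n^-}\le t_m/2$. For $m\le i<n^-$,
$$qt_i\sum_{j=i}^{n-1}\Pi(i,j)^q\ge1-\Pi(i,n)^q\ge\tfrac12.$$
Hence $\Psi(m,n)\gtrsim\int_{t_{n^-}}^{t_m}\mu(s)\,ds/s$. Compare $u_m$ with $z_{t_m}$, and $u_n$ with $z_{t_{n^-}}$. By (2.2), (2.11) and (2.12), $\|u_m-u_n\|^2$ is at most a multiple of this integral. This proves (2.15) for such pairs.

*Step 4. Near indices.* Suppose $t_n>t_m/(2B)$. Write $h=n-m$, $l=m^-$, $t=t_m$ and $\mu=\mu(t)$. Then $t_i\asymp t$ for $l^-\le i\le n$. Put
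$$D_i=\|u_{i+h}-u_i\|^2,\quad M_i=\frac{\|u_{i+1}\|^2}{1-t_i},\quad g_i=t_i-t_{i+h},\quad G=\sum_{i=l^-}^{m-1}g_i.$$
By (2.12), $D_i\lesssim\mu$ for $l\le i\le m$. Also
$$\Psi(m,n)\ge\sum_{j=0}^{h-1}\sum_{i=l^-}^{m-1}\Pi(i+j,m+j)^q\delta_{i+j}\mu(t_{i+j})\gtrsim\mu G.\tag{2.16}$$

We use the identity
$$\|ay-a'y'\|^2=aa'\|y-y'\|^2+(a'-a)(a'\|y'\|^2-a\|y\|^2).\tag{2.17}$$
Take $a=1-t_i$, $a'=1-t_{i+h}$, $y=U_iu_i$ and $y'=U_{i+h}u_{i+h}$. Since $\|y-y'\|\le\sqrt{D_i}+g_i\rho(u_i)$, we get
$$D_{i+1}\le(1-t_i)^2D_i+g_i(M_{i+h}-M_i)+O(g_i\mu),\qquad l\le i<m.$$
With $c_i=g_i\Pi(i+1,m)^2$, it follows that
$$D_m-\Pi(l,m)^2D_l\le\sum_{i=l}^{m-1}c_i(M_{i+h}-M_i)+O(\mu G).\tag{2.18}$$
We claim that the left side is at most $K_2\Psi(m,n)^{2/p}$ for a constant $K_2$.

*Case 1: $p\ge3$.* We have $|M_{i+h}-M_i|\lesssim\sqrt{D_{i+1}}+t\lesssim\sqrt\mu$. The left side of (2.18) is also at most $D_m\lesssim\mu$. It is thus bounded by a multiple of
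$$\min\{\sqrt\mu\,G,\mu\}\le(\mu G)^{2/3}\lesssim\Psi(m,n)^{2/p}.$$

*Case 2: $\{t_n\}$ is convex.* Let $s_-=t/(4B)$, $s_+=2Bt$ and $E_i^\pm=\|u_i-z_{s_\pm}\|^2$. Then $E_i^\pm\lesssim\mu$ for $l\le i\le n$. Apply (2.17) with $a=1-t_i$, $y=U_iu_i$, $a'=1-s_\pm$ and $y'=Uz_{s_\pm}$. Here $\|y-y'\|^2\le E_i^\pm+O(t\mu)$ and $a'\|y'\|^2=\phi(t)+O(\mu)$, so
$$(t_i-s_\pm)(M_i-\phi(t))\le E_i^\pm-E_{i+1}^\pm+O(t\mu),\qquad l\le i<n.$$
The numbers $t_i-s_-$ and $s_+-t_i$ are positive and comparable to $t$. Thus, for $l\le i<m$,
$$M_{i+h}-M_i\le\frac{E^-_{i+h}-E^-_{i+h+1}}{t_{i+h}-s_-}+\frac{E_i^+-E_{i+1}^+}{s_+-t_i}+O(\mu).$$
By convexity, $g_i$ is nonincreasing. Each of the sequences $c_i/(t_{i+h}-s_-)$ and $c_i/(s_+-t_i)$ is then a product of three monotone sequences, bounded by $g_l$, $1$ and $O(1/t)$. Its maximum and its total variation are therefore $O(g_l/t)$. Summation by parts bounds the sum in (2.18) above by $O(g_l\mu/t+\mu G)$. Since $G\ge(l-l^-)g_l\gtrsim g_l/t$, the claim follows from (2.16).

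We finish by induction on $m$. Apply (2.15) to $(l,l+h)$, and use (2.14) and $\Pi(l,m)\le1/2$:
$$D_m\le\big(2^{-2+2q/p}K_1+K_2\big)\Psi(m,n)^{2/p}.$$
As $q<p$, this proves (2.15) when $K_1$ is large enough. □

Fix $k$, $L$ and the parameter sequences. We say that *$(\mathrm V_p)$ holds* if there is $K$ such that, for all data,
$$V_p(u_n)+V_p(x_n)\le KR.$$

**Theorem 2.7** *Assume (i)–(iv). Suppose that $\{t_n\}$ is nonincreasing and that, for some constant $c$,*

- (v) $|\alpha_{n+1}-\alpha_n|+|\lambda_{n+1}-\lambda_n|\le c\,(t_n-t_{n+1})$ *for all $n$.*

*Then the following statements hold.*

- (a) *For $p\ge3$, $(\mathrm V_p)$ holds if and only if $\Theta_p<\infty$.*
- (b) *If $\{t_n\}$ is convex, then $(\mathrm V_p)$ holds if and only if $p\ge2$ and $\Theta_p<\infty$.*

*The constant $K$ depends only on $p$, $\{t_n\}$, $\{\beta_n\}$ and $\{\lambda_nL\}$.*

*Proof* *Sufficiency.* By (v), $|\beta_m-\beta_n|+|\lambda_m-\lambda_n|\lesssim t_m-t_n$ for $m\le n$. By (iii) and (iv), the limits satisfy $0<\beta_\infty<1$ and $0<\lambda_\infty<2$. Lemma 2.2 shows that the mappings in (2.1) satisfy (2.10), with $\rho$ a constant multiple of $r$. Proposition 2.6 bounds $V_p(u_n)$. Lemma 2.2(a) gives $\|x_m-x_n\|\le\|u_m-u_n\|+O((t_m-t_n)R)$, which bounds $V_p(x_n)$.

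*Necessity.* Assume $(\mathrm V_p)$. We take $C=H$, $f=0$ and $u_1=u$. Any nonexpansive $S$ then arises from the $k$-strict pseudocontraction $T=(S-kI)/(1-k)$.

First let $H=\mathbb R^d$, $u=d^{-1/2}(1,\dots,1)$ and $S=\operatorname{diag}(s_1,\dots,s_d)$ with $0<s_i<1$. The $i$th coordinate of $u_n$ tends to zero. On any fixed range of indices it is close to $d^{-1/2}$ when $s_i$ is close to $1$. Choose $s_i$ and $n_i$ successively so that this coordinate falls by at least $\frac12d^{-1/2}$ between $n_{i-1}$ and $n_i$. Then $V_p(u_n)\ge\frac12d^{1/p-1/2}$, so $p\ge2$.

Next let $H=L^2(\mathbb R)$, $W_bv=v(\cdot-b)$ and $S=W_1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-3,-1]$ and vanishes outside $(-4,0)$. Given $m$, put $h=\lceil1/t_m\rceil$ and $u=h^{-1/2}\chi(\cdot/h)$. Then $x^*=0$ and $R\le2$. Set $t_0=1$, $b_n=\sum_{1\le i<n}\beta_i$, and $\Pi(i,n)=0$ for $i\le0$. We have
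$$u_n=\sum_{l=1}^nt_{l-1}\Pi(l,n)\,U_{n-1}\cdots U_l\,u,\tag{2.19}$$
and the coefficients with $l\le i$ add up to $\Pi(i,n)$.

Define $\tilde u_n$ by replacing $U_{n-1}\cdots U_l$ with $W_{b_n-b_l}$. Taylor's formula gives $\|U_iu-W_{\beta_i}u\|\le\|u''\|\lesssim h^{-2}$. All these operators are commuting contractions, so for $n\ge m$,
$$\|u_n-\tilde u_n\|\lesssim h^{-2}\sum_{i<n}\Pi(i,n)\le h^{-2}(n-m+h).\tag{2.20}$$

Consider the interval $b_n-b_m+[-2h,-h]$. There the terms with $m-h<l\le m$ give
$$\tilde u_n\ge h^{-1/2}\big(\Pi(m,n)-\Pi(m-h,n)\big)\ge\tfrac12h^{-1/2}\Pi(m,n).$$
If $m\le n'$ and $b_n-b_{n'}\ge4h$, only terms with $l<m-2h$ contribute to $\tilde u_{n'}$ on this interval. So $\tilde u_{n'}\le e^{-2}h^{-1/2}\Pi(m,n')$ there, and
$$\|\tilde u_n-\tilde u_{n'}\|\ge\tfrac12\Pi(m,n)-\tfrac14\Pi(m,n').$$
Take $a=\lceil4/\inf\beta_n\rceil$ and $n_i=m+iah$ for $0\le i\le J$. Minkowski's inequality and (2.20) give, for fixed $J$ as $m\to\infty$,
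$$2K\ge\tfrac14\Big(\sum_{i=0}^J\Pi(m,n_i)^p\Big)^{1/p}-\tfrac12-o(1).$$
Moreover, $t_m\sum_{m\le n\le m+J/t_m}\Pi(m,n)^p\le2a\sum_{i=0}^J\Pi(m,n_i)^p$. Hence (2.5) holds, and Lemma 2.3 gives $\Theta_p<\infty$. □

**Corollary 2.8** *Assume (iii)–(v); constant admissible $\alpha_n$ and $\lambda_n$ qualify.*

- (a) *For $t_n=c/(n+d)$ with $0<c<1+d$, $(\mathrm V_p)$ holds exactly when $p\ge2$ and $pc>1$.*
- (b) *For $t_n=(n+1)^{-a}$ with $0<a\le1$, $(\mathrm V_2)$ holds. The iterates have at most $K^2R^2/\varepsilon^2$ fluctuations of size $\varepsilon$, and this order is optimal as $\varepsilon/R\to0$.*

*Proof* These sequences are convex. In (a), $\Pi(m,n)\asymp((m+d)/(n+d))^c$, so $\Theta_p<\infty$ exactly when $pc>1$. In (b), $t_n^{-1}-(1-t_n)^2t_{n+1}^{-1}\ge1/2$ for large $n$. Multiplying by $\Pi(m,n)^2$ and telescoping gives $\Theta_2<\infty$. The diagonal example above has $d$ fluctuations of size $R/(2\sqrt d)$. □

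**Corollary 2.9** *Let $\{t_n\}$ be nonincreasing and satisfy (i) and (ii). Consider Halpern's iteration $u_{n+1}=t_nu+(1-t_n)Uu_n$, with $x^*=P_{F(U)}u$. The criteria (a) and (b) of Theorem 2.7 also characterize when $V_p(u_n)\le KR$ holds uniformly over all nonexpansive $U:C\to C$ with a fixed point.*

*Proof* For sufficiency, take $U_n=U$ and $\rho=0$ in Proposition 2.6. For necessity, use the examples above with $\beta_n=1/2$. □

For $t_n=1/(n+1)$, this extends the square variation inequality of [16], up to its constant, to nonlinear mappings. We now show that the restrictions in our theorems are needed. In both examples $k=0$, $f=0$, $C=H$ and $\lambda_n$ is constant.

**Example 2.10** *Let $t_n=1/(n+1)$, and let $\{n_i\}$ be increasing with $\log n_{i+1}/\log n_i\to1$. There are $\beta_n\in\{1/4,1/2\}$ for which the number of fluctuations of size $1/6$ of $\{u_{n_i}\}$ is unbounded over plane rotations $T$, with $R=1$.* Thus (v) cannot be omitted, and the spacing in Remark 2.5 is optimal.

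*Proof* Thin the sequence, each time keeping the first term that is at least $100$ times the last one kept. The hypothesis is preserved. Choose disjoint windows $[N,N^{5/4}]$ with $N\to\infty$. The number of indices $n_i$ in a window tends to infinity.

For a given window take $H=\mathbb C$, $u=u_1=1$, $h=\lfloor N^{3/4}\rfloor$, $\theta=2\pi/h$ and $Tz=e^{\mathrm i\theta}z$. By (2.19), throughout the window,
$$|u_n|=\Big|\frac1n\sum_{l\le n}e^{-\mathrm i\theta b_l}\Big|+O(n\theta^2),\qquad n\theta^2=o(1).$$
On the successive intervals $[n_i,n_{i+1})$ in the window, alternate between two rules.

The first rule is $\beta_n=1/2$. Each $2h$ consecutive exponentials then sum to zero, so $|u_{n_{i+1}}|\le0.01+o(1)$.

The second rule repeats $h$ values $1/2$ followed by $2h$ values $1/4$. The exponentials then have period $3h$, and their sum over a period has modulus
$$\Big|\frac2{1-e^{-\mathrm i\pi/h}}-\frac2{1-e^{-\mathrm i\pi/(2h)}}\Big|\sim\frac{2h}\pi.$$
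Hence $|u_{n_{i+1}}|\ge0.99\cdot\frac2{3\pi}-0.01-o(1)>0.19$ for large $N$. Set $\beta_n=1/2$ elsewhere. □

**Example 2.11** *Let $\beta_n=1/2$, and let $t_n$ take the value $200^{-i}$ for $i\,200^i$ consecutive indices, $i=1,2,\dots$. Then $\Theta_p<\infty$ for every $p\ge1$, but $(\mathrm V_p)$ holds only for $p\ge3$.*

*Proof* Summing stage by stage gives $\Theta_p\le\sum_{j\ge0}200^je^{-j(j-1)/2}<\infty$. We construct $\gtrsim\varepsilon^{-3}$ fluctuations of size $\varepsilon/40$ with $R\le4$.

Let $a=1/20$, $0<\varepsilon\le a$ and $J=\lfloor\varepsilon^{-2}\rfloor$. Let $H$ be the real orthogonal sum of $\mathbb R\mathbf e_0$ and of $\mathbb R\mathbf e_j\oplus\mathbb C\mathbf c_j$ for $1\le j\le J+1$, with unit vectors $\mathbf e_j,\mathbf c_j$. For $\tau\ge0$ write $b=e^{-\tau}$, $v=e^{-\tau/\varepsilon}$ and $w=bv$. Define
$$\begin{aligned}
Z_j&=\mathbf e_0+2\varepsilon\textstyle\sum_{i=1}^j(\mathbf e_i+\varepsilon\mathbf e_0),\\
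X_j(\tau)&=Z_j-\varepsilon(b+w)(\mathbf e_j+\varepsilon\mathbf e_0)+\varepsilon aw(1-v)\mathbf e_0+\varepsilon ab(1-v^2)e^{\mathrm i\tau/\varepsilon}\mathbf c_j,\\
Y_j(\tau)&=Z_j+w(\mathbf e_j+\varepsilon\mathbf e_0)+aw(2v-1)\mathbf e_0+ab\big(2v^2+\mathrm i(1-v^2)\big)e^{\mathrm i\tau/\varepsilon}\mathbf c_j.
\end{aligned}$$
Then $Y_j=\dot X_j+X_j$, $X_j(0)=Z_{j-1}$ and $X_j(\infty)=Y_j(\infty)=Z_j$. We claim that $(Z_J,0)$ and the pairs
$$\big(X_j(\tau),-200^{-j}Y_j(\tau)\big),\qquad1\le j\le J,\quad\tau\in[0,1]\cup\{\infty\},$$
form a monotone set. Primes will refer to a second pair.

Suppose $j=j'$ and $\tau<\tau'$. Put $\Delta=w-w'$ and $\ell=b-b'+\Delta\ge\Delta$. We estimate $\langle Y-Y',X-X'\rangle$ by coordinates.

- The $\mathbf e_j$ coordinate contributes $-\varepsilon\Delta\ell$.
- Since $|wv-w'v'|\le2\Delta$, the $\mathbf e_0$ coordinate contributes at most $(6a\Delta)(4\varepsilon a\ell)$.
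- Let $\zeta$ be the $\mathbf c_j$ coordinate of $X$. That of $Y$ is $\mathrm i\zeta/\varepsilon+2awve^{\mathrm i\tau/\varepsilon}$, and the first summand contributes zero. By differentiation, the second summand changes by at most $6av\Delta$. With $\vartheta=\min\{1,(\tau'-\tau)/\varepsilon\}$, we have $|\zeta-\zeta'|\le4\varepsilon ab\vartheta$ and $w\vartheta\le2\Delta$. The contribution is at most $48a^2\varepsilon\Delta^2$.

The total is at most $(72a^2-1)\varepsilon\Delta\ell\le0$, as required.

Suppose $j<j'$. Put $d=X'-X$, $\xi=\varepsilon aw(1-v)$ and $\ell=(2j'-b'-w')-(2j-b-w)\ge0$. The $\mathbf e_0$ coordinates satisfy $d_0=\varepsilon^2\ell+\xi'-\xi$ and $Y_0,Y_0'\in[0.9,4]$. Either $b\ge1/e$ or $w=0$, and $2-b'-w'\le3(1-v')$. Therefore
$$\begin{aligned}
\langle Y,d\rangle&\ge Y_0d_0+(1-2a^2)\varepsilon bw\ge Y_0d_0+4\xi,\\
\langle Y',d\rangle&\le Y_0'd_0+2\varepsilon^2\ell+(3+4a^2)\varepsilon w'(1-v')\le Y_0'd_0+80(\varepsilon^2\ell+\xi').
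\end{aligned}$$
For $0\le\gamma\le1/200$ we have $Y_0-\gamma Y_0'\in[1/2,4]$. Hence
$$\langle Y-\gamma Y',d\rangle\ge(\tfrac12-80\gamma)(\varepsilon^2\ell+\xi')\ge0.$$
The choice $j'=J+1$, $\tau'=0$, $\gamma=0$ covers $(Z_J,0)$. The claim is proved.

Let $\mathcal M$ be a maximal monotone extension of this set, and put $U=(I+200^{-i_0}\mathcal M)^{-1}$. By Minty's theorem [21], $T=2U-I$ is nonexpansive on all of $H$. Take $u=u_1=0$. As $TZ_J=Z_J$, we have $R\le4$.

During the stage with $t_n=t=200^{-i_0-j}$, the iteration is $u_{n+1}=(1-t)Uu_n$, and $U(X_j-tY_j)=X_j$. So $(1-t)Z_j$ is stationary, and the stage reduces the distance to it by a factor of at most $e^{-i_0}$. The points $(X_j-tY_j)(lt)$, $0\le l\le1/t$, satisfy the recursion up to errors $O_\varepsilon(t^2)$. Thus, as $i_0\to\infty$, the first $1/t$ iterates of each stage $2\le j\le J$ follow $X_j$ uniformly on $[0,1]$.

At the times $\tau=\pi\varepsilon,2\pi\varepsilon,\ldots\le1$, the $\mathbf c_j$ coordinate of $X_j$ is real, alternates in sign and has modulus at least $\varepsilon/60$. This gives $\gtrsim J/\varepsilon$ fluctuations of size $\varepsilon/40$. Hence $V_p(u_n)^p\gtrsim\varepsilon^{p-3}$. □

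**Remark 2.12** For $2\le p<3$, we have not characterized $(\mathrm V_p)$ among nonconvex nonincreasing weights. Example 2.11 shows that $\Theta_p<\infty$ is not enough there.

## 3 Applications

We apply our estimates to the two problems treated in [5].

### 3.1 Split feasibility problem

Let $A:H\to H_2$ be a nonzero bounded linear operator between real Hilbert spaces, and let $Q\subset H_2$ be closed and convex. The split feasibility problem [22] asks for $x\in C$ with $Ax\in Q$.

**Theorem 3.1** *Let $T:C\to C$ be $k$-strictly pseudocontractive, and suppose that $\Omega=F(T)\cap A^{-1}(Q)\ne\emptyset$. Use*
$$x_n=P_C\big(u_n-\lambda_nA^*(I-P_Q)Au_n\big)$$
*in (1.2), with $L=\|A\|^2$. Then Theorem 2.4 and the sufficiency assertions of Theorem 2.7 hold under their respective parameter conditions. In particular, take*
$$t_n=\frac1{n+1},\qquad\alpha_n=\frac{(1-k)(1-t_n)}2,\qquad\lambda_n=\|A\|^{-2}.$$
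*Then both sequences converge strongly to $P_\Omega u$, and $V_2(u_n)+V_2(x_n)\le KR$ with an absolute constant $K$.*

*Proof* The convex function $f(x)=\frac12\|(I-P_Q)Ax\|^2$ has the $\|A\|^2$-Lipschitz gradient $A^*(I-P_Q)A$. Its minimum over $C$ is zero, so $\Gamma=C\cap A^{-1}(Q)$. For the displayed parameters, $\beta_n=1/2$ and $\lambda_nL=1$, and Corollary 2.8 applies. □

### 3.2 Convexly constrained linear inverse problem

Now we seek $x\in C$ with $Ax=y$, where $y\in H_2$ is given.

**Corollary 3.2** *Let $A$ and $T$ be as above, and suppose that $\Omega=\{x\in F(T):Ax=y\}\neq\emptyset$. Then all conclusions of Theorem 3.1 hold for (1.2) with the projected Landweber step $x_n=P_C(u_n-\lambda_nA^*(Au_n-y))$.*

*Proof* Take $Q=\{y\}$. □
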